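# How Invariant Are Semi-Inner-Product Representations? A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Warping a reproducing kernel Hilbert space by a semi-norm produces a semi-inner-product (s.i.p.) space, whose kernel representers have been proposed as invariant representations. The semi-norm constrains scalar functions only, which leaves open whether the representation itself is invariant. We show that it is, at the optimal rate. Call a function a task if its norm is at most one and permitted perturbations change it by at most $\epsilon$. A single s.i.p. representation moves by at most $\epsilon^{1/3}$ under these perturbations, and linear heads recover *every* task from it to within $\epsilon^{1/3}$, in any dimension. No representation improves this exponent, even with nonlinear heads, and quadratic warping has no dimension-free guarantee at all. We determine the full minimax trade-off between invariance, error and dimension. We also describe individual instances through random walks, which gives sharp rates for all $\ell_p$ perturbations.

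## 1. Introduction

Invariance is usually stated as a prior on predictors: a good function changes little when its input is shifted, rotated or adversarially perturbed. A representation must do more, because it is computed once and shared by many predictors. It should keep every nearly invariant function accessible. It should also be nearly invariant *as a vector*, so that any head trained on it inherits the prior.

Kernel warping is a convex approach to such representations. Ma et al. (2019) added a quadratic penalty to the norm of a reproducing kernel Hilbert space (RKHS). Ma et al. (2020) allowed any semi-norm $R$, such as the largest violation of invariance, and represented an input $x$ by its s.i.p. kernel representer $G_x$. They showed how to compute $G_x$ and analyzed its Euclidean embedding. Their evidence that it captures the prior was empirical.

There is reason for doubt. The map from the original kernel representer to $G_x$ is nonlinear, so a linear head on $G_x$ need not belong to the space that $R$ regularizes. Moreover, stacking $d$ functions that each move by $\epsilon$ can give a vector that moves by $\epsilon\sqrt d$. We therefore ask:

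*How invariant is $G_x$, which functions can still be read from it, and could any other representation do better?*

Our first contribution is a dimension-free guarantee (Section 3). For every $\eta>0$, one choice of warping strength lets linear heads recover all $\epsilon$-invariant tasks with uniform error $\eta$, while $G_x$ moves by at most $\sqrt{\epsilon/(2\eta)}$.

Second, we prove that this is minimax optimal among all representations (Section 4). On an explicit family of instances it is within a factor $1.3$ of the optimum. We also find the optimal rates in finite dimension, for nonlinear heads, and for linear feature maps.

Third, we go beyond the worst case (Section 4.2). On any fixed instance, the attainable trade-off is governed by how quickly the tasks drift along reversible random walks.

Two applications follow. For the Gaussian kernel under $\ell_\infty$ perturbations, every quadratic warp fails in high dimension, however small $\epsilon$ is (Section 5). For arbitrary kernels under $\ell_p$ perturbations, we determine the optimal invariance for every $p$ and every input dimension (Section 6). To our knowledge, this trade-off has not been studied before.

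## 2. Preliminaries

Let $\mathcal H$ be a real RKHS on a set $\mathcal X$, with kernel $k$ and representers $k_x=k(\cdot,x)$. We assume $k(x,x)\le1$ throughout. Norms without a subscript are Hilbert norms, and $\asymp$ means equality up to universal constant factors.

### 2.1 Existing works on invariant representations

Given a continuous semi-norm $R$ on $\mathcal H$ and a strength $\lambda>0$, put $\|f\|_{\mathcal B}^2=\|f\|^2+\lambda^2R(f)^2$. The representer of Ma et al. (2020) is $G_x=G_x^\circ(x)G_x^\circ$, where $G_x^\circ$ maximizes $h(x)$ subject to $\|h\|_{\mathcal B}\le1$. Optimizing over length and direction separately shows that $G_x$ minimizes $\frac12\|g\|_{\mathcal B}^2-g(x)$. Equivalently,

$$G_x=\operatorname*{argmin}_{g\in\mathcal H}\ \|g-k_x\|^2+\lambda^2R(g)^2. \tag{1}$$

This is well defined even if $R$ is not differentiable. Proximal maps of this kind were used as representations by Li et al. (2020). When $R(f)^2=\langle f,Qf\rangle$, we recover quadratic warping. Its feature map is $(I+Q)^{-1}k_x$, or $(I+Q)^{-1/2}k_x$ if distances are measured in the new norm.

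The closest optimality result is due to Johnson et al. (2023), building on HaoChen et al. (2021). They show that eigenfunctions of an augmentation chain form the best basis of a given size for approximately invariant functions. They measure both invariance and error in mean square under one distribution, so their problem is quadratic.

Garg et al. (2018) construct robust spectral features, which are required to have large variance but not to retain all tasks. Dubois et al. (2022) retain all tasks, but for exact invariance under an equivalence relation. Bietti and Mairal (2019) prove deformation stability for particular convolutional kernels. The trade-offs of Zhao et al. (2022) concern independence from an attribute, which is a different notion of invariance.

### 2.2 Tasks, heads and defect

An *instance* consists of $\mathcal X$, $k$, and a reflexive symmetric relation $\sim$ on $\mathcal X$. We read $x\sim y$ as "$y$ is a permitted perturbation of $x$". The associated semi-norm and set of *tasks* are

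$$R(f)=\sup_{x\sim y}|f(x)-f(y)|,\qquad \mathcal F_\epsilon=\{f\in\mathcal H:\|f\|\le1,\ R(f)\le\epsilon\}. \tag{2}$$

**Definition 1.** A *representation* is any map $\Phi$ from $\mathcal X$ to a real Hilbert space. Its *defect* is

$$\delta(\Phi)=\sup_{x\sim y}\|\Phi(x)-\Phi(y)\|.$$

It has *error at most $\eta$* if every $f\in\mathcal F_\epsilon$ has a head $h$ with $\sup_x|f(x)-h(\Phi(x))|\le\eta$. A *linear head* is a function $\langle w,\cdot\rangle$ with $\|w\|\le1$. A *Lipschitz head* is any 1-Lipschitz function. The representation is *linear* if $\Phi(x)=Ak_x$ for a bounded operator $A$.

The bound on the heads only fixes the scale of $\Phi$. The error is uniform in $x$, so each task may come with its own input distribution. Quadratic warps are linear representations with $\|A\|\le1$.

## 3. Invariance of the S.I.P. Representers

We first treat a general semi-norm. It induces a possibly infinite distance on inputs,

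$$\rho(x,y)=\sup\{f(x)-f(y):f\in\mathcal H,\ R(f)\le1\}.$$

**Theorem 1.** *For every continuous semi-norm $R$, all $f\in\mathcal H$ and all $x,y\in\mathcal X$,*

$$|f(x)-\langle f,G_x\rangle|\le\frac\lambda2R(f),\qquad \|G_x-G_y\|^2\le\frac{\rho(x,y)}\lambda .$$

*Proof.* Optimality in (1) gives $k_x-G_x=\lambda^2R(G_x)\,z$ for a subgradient $z$ of $R$ at $G_x$. Since $R$ is a semi-norm, $\langle z,G_x\rangle=R(G_x)$ and $|\langle z,f\rangle|\le R(f)$ for all $f$. Hence

$$\lambda^2R(G_x)^2=\langle k_x-G_x,G_x\rangle\le\|G_x\|-\|G_x\|^2\le\tfrac14 .$$

So $R(G_x)\le1/(2\lambda)$ and $|\langle f,k_x-G_x\rangle|\le\lambda R(f)/2$, which is the first claim.

The vector $k_x-G_x$ is a subgradient of the convex function $\lambda^2R^2/2$ at $G_x$. By monotonicity of subgradients, whenever $\rho(x,y)<\infty$,

$$\|G_x-G_y\|^2\le\langle G_x-G_y,\,k_x-k_y\rangle\le\rho(x,y)\,R(G_x-G_y)\le\rho(x,y)/\lambda.\qquad\blacksquare$$

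The same monotonicity underlies the classical square-root stability of metric projections (Daniel, 1974). For the semi-norm (2), $x\sim y$ implies $\rho(x,y)\le1$, which gives the following.

**Corollary 2.** *On every instance and for all $\epsilon,\eta>0$, the s.i.p. representation with $\lambda=2\eta/\epsilon$ has error at most $\eta$ with linear heads, and*

$$\delta(G)\le\sqrt{\epsilon/(2\eta)}.$$

*In particular, the error and the defect can both be made at most $(\epsilon/2)^{1/3}$.*

This yields robust classification without further regularization. Suppose some task separates the data with margin $\gamma$, and $\epsilon<\gamma^3/4$. Take $\eta=\gamma/2$. Then a linear head with margin $\gamma/2$ exists, and $\delta(G)<\gamma/2$. So *any* head with that margin at $x$ assigns the same label to every $y\sim x$.

The bound on the defect also holds for the Euclidean embedding that Ma et al. (2020) compute. That embedding is (1) applied to Nyström features, and these again have norm at most one.

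## 4. Optimality of the Trade-off

### 4.1 Analysis in the worst case

Fix a class of representations and a class of heads. On a given instance, take the infimum of $\delta(\Phi)$ over representations with error at most $\eta$. The *minimax defect* is the supremum of this quantity over instances with $\dim\mathcal H\le d$.

**Theorem 3.** *Let $0<\epsilon\le1$, $0\le\eta\le\frac12$ and $d\in\{1,2,\dots,\infty\}$, with the convention $\epsilon/0=\infty$. Up to universal constant factors, the minimax defect is as follows.*

| | Representations | Heads | Minimax defect |
|---|---|---|---|
| (a) | linear | linear or Lipschitz | $\min\{1,\ \epsilon\sqrt d\}$ |
| (b) | arbitrary | linear | $\min\{1,\ \epsilon\sqrt d,\ \sqrt{\epsilon/\eta}\}$ |
| (c) | arbitrary | Lipschitz | $\min\{\epsilon^{1/3},\ \epsilon\sqrt d,\ \sqrt{\epsilon/\eta}\}$ |

The proof is in Appendix A. Rows (a) and (b) show when semi-norm warping pays off. For $\epsilon\ll\eta$, it beats every linear representation in the worst case once $d\gg1/(\epsilon\eta)$. Below that dimension a linear representation is already optimal.

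Row (c) with $\eta=\epsilon^{1/3}/2$ gives the *cube-root law*. On some instance, every representation has error or defect $\Omega(\epsilon^{1/3})$, even with Lipschitz heads. Corollary 2 attains this rate with linear heads.

The lower bounds in (b) and (c) come from one family of instances. Let $\mathcal X$ be the Euclidean unit ball of $B\times T$ matrices, with rows $x_1,\dots,x_B$ and the linear kernel. Set

$$x\sim y\iff\max_b\|x_b-y_b\|_1\le\epsilon\sqrt T. \tag{3}$$

**Lemma 4.** *Let $m=\lceil2/(\epsilon T\sqrt B)\rceil$ and $\eta\sqrt B\le1$. On the instance (3), every representation with error at most $\eta$ satisfies*

$$\delta(\Phi)\ge\frac{2(1-\eta\sqrt B)}{m\sqrt T}\quad\text{(linear heads)},\qquad \delta(\Phi)\ge\frac{\sqrt2\,(1-\eta\sqrt B)}{m\sqrt{B+T}}\quad\text{(Lipschitz heads)}.$$

The proof combines the Fourier arguments behind Enflo's cube inequality (Enflo, 1969) and the metric cotype of Hilbert space (Mendel and Naor, 2008).

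The constants are nearly tight. For $\epsilon=2/(T\sqrt B)$ and $\eta=1/(3\sqrt B)$, linear heads force a defect of at least $4/(3\sqrt T)$. Corollary 2 achieves $\sqrt{3/T}$, and the ratio is $3\sqrt3/4<1.3$.

### 4.2 Analysis on a fixed instance

A minimax optimal method can still be wasteful on an easy instance.

**Example.** Let $\mathcal X=\{0,\dots,T\}$, with $x\sim y$ when $|x-y|\le1$. Take $k(x,y)=\min\{x,y\}/T$ and $\epsilon=1/T$. Identify $\mathcal H$ with $\mathbb R^T$, so that $k_x=T^{-1/2}(e_1+\dots+e_x)$ and $R(g)=\|g\|_\infty/\sqrt T$.

By uniqueness in (1), all coordinates of $G_T$ are equal and the last coordinate of $G_{T-1}$ is zero. A linear head for the task $f(x)=x/T$ requires $\|G_T\|\ge1-\eta$. Thus every $\lambda$ that achieves error $\eta$ has $\delta(G)\ge(1-\eta)\sqrt\epsilon$. We will see that $O(\epsilon/\eta)$ is attainable.

To describe what is possible on a given instance, let

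$$N(x,y)=\sup_{f\in\mathcal F_\epsilon}|f(x)-f(y)|.$$

**Definition 2.** A *walk* is a stationary reversible Markov chain $(Z_j)$ on a finite subset of $\mathcal X$, with $Z_0\sim Z_1$ almost surely, run for $t\ge0$ steps. Its *length* is the expected number of moves, $t\Pr(Z_0\ne Z_1)$. The *drift* $v(L)$ is the supremum of $\mathbb E\,N(Z_0,Z_t)$ over walks of length at most $L$.

**Theorem 5.** *On every instance and for every $L>0$, the following hold.*

*(a) Some representation has defect at most $\sqrt{2/L}$ and error at most $2v(L)$ with linear heads. Its values lie in the closed convex hull of $\{k_y:y\in\mathcal X\}$.*

*(b) Every representation with error at most $\eta$ with Lipschitz heads satisfies $v(L)\le2\eta+\delta(\Phi)\sqrt L$.*

The proof is in Appendix B. It follows Ball (1992) in turning dual variables into a reversible chain. A related result of Ding et al. (2013) uses such chains to characterize the subsets of $L_1$ that have single-scale embeddings into Hilbert space.

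For finite $\mathcal X$, the representation in (a) is a kernel mean $\Phi(x)=\sum_y\mu(x,y)k_y$. The augmentation distributions $\mu(x,\cdot)$ solve one joint convex program, whereas (1) treats each input separately. In the example, $N(x,y)\le\epsilon|x-y|$, so $v(L)\le\epsilon\sqrt L$ by the Markov type inequality of Appendix B. Hence (a) gives error $\eta$ with defect at most $2\sqrt2\,\epsilon/\eta$.

Combining both parts at $L=\eta^2/\delta^2$ shows that averaging is nearly optimal on every instance.

**Corollary 6.** *Let $\delta,\eta>0$. Suppose some representation has defect at most $\delta$ and error at most $\eta$ with Lipschitz heads. Then a representation as in Theorem 5(a) has defect at most $\sqrt2\,\delta/\eta$ and error at most $6\eta$ with linear heads.*

Section 6 shows that the factor $1/\eta$ is necessary.

## 5. Application 1: The Gaussian Kernel under $\ell_\infty$ Perturbations

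The failure of linear representations already occurs in a standard setting. Let $\mathcal X$ be the unit sphere of $\mathbb R^n$ and $k(x,y)=e^{-\|x-y\|^2/2}$. Let $x\sim y$ when $\|x-y\|_\infty\le\epsilon$.

**Theorem 7.** *Let $0<\epsilon\le1$ and $n\ge4/\epsilon^2$. If $\Phi(x)=Ak_x$ has error at most $\eta$ with linear heads, then*

$$\delta(\Phi)/\sqrt2+\sqrt{(4\|A\|+2)\,\eta}\ \ge\ \tfrac12 .$$

The proof is in Appendix C. At error $1/100$, every quadratic warp has defect above $1/3$, whatever its penalty $Q$. At the same error, the s.i.p. representation has defect at most $\sqrt{50\epsilon}$.

Ma et al. (2020) motivated semi-norms by the fact that a maximum violation is not a quadratic form. Theorem 7 shows that no quadratic surrogate can replace it.

## 6. Application 2: Arbitrary Kernels under $\ell_p$ Perturbations

We now fix the perturbations and let the kernel vary. Let $\mathcal X\subseteq\mathbb R^n$ be convex, and let $x\sim y$ when $\|x-y\|_p\le1$. Other radii reduce to this one by scaling. Let $\Delta_{p,n}(\epsilon,\eta)$ be the optimal defect at error $\eta$ with linear heads, in the worst case over such domains and all kernels on them.

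**Theorem 8.** *Let $0<4\epsilon\le\eta\le\frac12$ and $s=\epsilon/\eta$. Then*

$$\Delta_{p,n}(\epsilon,\eta)\asymp\begin{cases}\min\{s^{p/2},\ s\,n^{1/p-1/2}\},&1\le p\le2,\\[2pt] \min\big\{\sqrt s,\ s\sqrt{\min\{p,\log_2(2n)\}}\big\},&2\le p\le\infty.\end{cases}$$

The proof is in Appendix C. In unbounded dimension, $\ell_1$ and $\ell_\infty$ perturbations are as hard as arbitrary ones, so the s.i.p. representation is minimax optimal for both.

For $\ell_2$ perturbations the defect is of order $s$ in every dimension. By comparison, the usual bias and total variation estimates for Gaussian smoothing of $k_x$ give $O(s\sqrt n)$.

The case $n=1$ shows that Corollary 6 is tight. On an interval, $\Phi(x)=\epsilon x$ has defect at most $\epsilon$. Tasks satisfy $|f(x)-f(y)|\le\epsilon(1+|x-y|)$, so the Lipschitz heads $h(u)=\inf_y\{f(y)+|u-\epsilon y|\}$ have error at most $\epsilon$. Yet for some kernel, linear heads need a defect of order $\epsilon/\eta$.

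## 7. Conclusions and Future Work

S.i.p. representers turn the invariance of individual tasks into invariance of a shared representation. They do so without dependence on dimension and at the best worst-case rate, which quadratic warping cannot achieve. On easier instances, jointly optimized averaging does better, and random walks measure the gain.

Three questions remain. We assumed that the perturbation relation is known everywhere, and have not bounded the defect on new pairs when it is only sampled. We have no efficient algorithm for Theorem 5(a) on continuous domains. Finally, the best constant $c$ in the universal bound $\delta\le c\sqrt{\epsilon/\eta}$ for linear heads lies between $\sqrt{8/27}$ and $\sqrt{1/2}$, and we do not know its value.

## References

- Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.
- Bietti, A. and Mairal, J. (2019). Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR* 20.
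- Daniel, J. W. (1974). The continuity of metric projections as functions of the data. *J. Approx. Theory* 12.
- Ding, J., Lee, J. R. and Peres, Y. (2013). Markov type and threshold embeddings. *Geom. Funct. Anal.* 23. arXiv:1208.6088.
- Dubois, Y., Hashimoto, T., Ermon, S. and Liang, P. (2022). Improving self-supervised learning by characterizing idealized representations. *NeurIPS*. arXiv:2209.06235.
- Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* 8.
- Garg, S., Sharan, V., Zhang, B. H. and Valiant, G. (2018). A spectral view of adversarially robust features. *NeurIPS*. arXiv:1811.06609.
- HaoChen, J. Z., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Johnson, D. D., El Hanchi, A. and Maddison, C. J. (2023). Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*. arXiv:2210.01883.
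- Li, M., Ma, Y. and Zhang, X. (2020). Proximal mapping for deep regularization. *NeurIPS*. arXiv:2006.07822.
- Ma, Y., Ganapathiraman, V. and Zhang, X. (2019). Learning invariant representations with kernel warping. *AISTATS*.
- Ma, Y., Ganapathiraman, V., Yu, Y. and Zhang, X. (2020). Convex representation learning for generalized invariance in semi-inner-product space. *ICML*. arXiv:2004.12209.
- Mendel, M. and Naor, A. (2008). Metric cotype. *Ann. of Math.* 168.
- Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.
- Zhao, H., Dan, C., Aragam, B., Jaakkola, T. S., Gordon, G. J. and Ravikumar, P. (2022). Fundamental limits and tradeoffs in invariant representation learning. *JMLR* 23. arXiv:2012.10713.

# Appendix

We abbreviate $\delta(\Phi)$ to $\delta$. A Hilbert-valued function $U$ on a discrete cube has the Walsh expansion $U=\sum_SU_S\chi_S$, where $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$.

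## A. Proofs for the Worst Case

### Proof of Lemma 4

For each row $b$ and each $\tau\in\{\pm1\}^T$, the function $f_{b,\tau}(x)=\langle\tau,x_b\rangle/\sqrt T$ is a task, by (3). For $\sigma\in\{\pm1\}^{B\times T}$, put $x^\sigma=\sigma/\sqrt{BT}$ and $U(\sigma)=\Phi(x^\sigma)$. Then

$$f_{b,\pm\sigma_b}(x^\sigma)=\pm B^{-1/2}. \tag{4}$$

Let $\xi$ be a sign matrix with at most one $-1$ in each row, and let $\sigma\xi$ be the entrywise product. Each row of $x^\sigma-x^{\sigma\xi}$ has $\ell_1$ norm at most $2/\sqrt{BT}\le m\epsilon\sqrt T$. Splitting the segment into $m$ equal parts gives $\|U(\sigma)-U(\sigma\xi)\|\le m\delta$. For uniform $\sigma$ and any independent random $\xi$ of this kind, Parseval's identity yields

$$m^2\delta^2\ge2\sum_S\big(1-\mathbb E\chi_S(\xi)\big)\|U_S\|^2. \tag{5}$$

Every term of this sum is nonnegative.

*Linear heads.* Let $w_{b,\tau}$ be the head of $f_{b,\tau}$, and put $W_b(\sigma)=\frac12(w_{b,\sigma_b}-w_{b,-\sigma_b})$. This function depends only on row $b$, has mean zero, and satisfies $\|W_b(\sigma)\|\le1$. By (4), $\langle W_b(\sigma),U(\sigma)\rangle\ge B^{-1/2}-\eta$. Averaging and applying Cauchy–Schwarz gives

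$$\sum_{\emptyset\ne S\subseteq\text{row }b}\|U_S\|^2\ge(B^{-1/2}-\eta)^2 .$$

Let $\xi$ have one uniformly placed $-1$ in each row. For nonempty $S$ inside one row, $1-\mathbb E\chi_S(\xi)=2|S|/T\ge2/T$. Summing over rows in (5) gives $m^2\delta^2\ge\frac4T(1-\eta\sqrt B)^2$.

*Lipschitz heads.* Let $\sigma^{(b)}$ be $\sigma$ with row $b$ negated. The head of $f_{b,\sigma_b}$ shows that $\|U(\sigma)-U(\sigma^{(b)})\|\ge2(B^{-1/2}-\eta)$. Write $S_b$ for the part of $S$ in row $b$. By Parseval,

$$\sum_{S:\ |S_b|\text{ odd}}\|U_S\|^2\ge(B^{-1/2}-\eta)^2 .$$

Let $r(S)\le B$ be the number of rows that meet $S$. Summing over $b$ gives $\sum_Sr(S)\|U_S\|^2\ge(1-\eta\sqrt B)^2$.

Now choose the rows of $\xi$ independently. Each has no $-1$ with probability $\frac12$, and otherwise has one uniformly placed $-1$. Then

$$1-\mathbb E\chi_S(\xi)=1-\prod_b\Big(1-\frac{|S_b|}T\Big)\ge1-e^{-r(S)/T}\ge\frac{r(S)}{T+r(S)}\ge\frac{r(S)}{B+T}.$$

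Substituting in (5) finishes the proof. ∎

### Proof of Theorem 3: upper bounds

The linear representation $\Phi(x)=k_x$ has error zero and defect at most $2$. Corollary 2 supplies the term $\sqrt{\epsilon/\eta}$ in (b) and (c).

Suppose $d<\infty$. The set $\mathcal F_\epsilon$ is a symmetric convex body in $\mathcal H$. Let $\mathsf B$ be the unit ball of $\mathcal H$. John's ellipsoid theorem gives a positive definite operator $A$ with $\mathcal F_\epsilon\subseteq A\mathsf B\subseteq\sqrt d\,\mathcal F_\epsilon$. The representation $\Phi(x)=Ak_x$ has error zero with heads $w=A^{-1}f$. For $x\sim y$,

$$\|A(k_x-k_y)\|=\sup_{g\in A\mathsf B}\big(g(x)-g(y)\big)\le\epsilon\sqrt d .$$

It remains to attain $\epsilon^{1/3}$ in (c) with error zero. Put $r=\epsilon^{1/3}$ and $\lambda=r^{-2}$. By Theorem 1, $G$ has defect at most $r$ and error at most $r/2$. Every task also satisfies $|f(x)-f(y)|\le\|k_x-k_y\|$. Hence

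$$|f(x)-f(y)|\le\|G_x-G_y\|+\min\{r,\|k_x-k_y\|\}.$$

Let $\psi$ be a feature map of the positive semi-definite kernel $r^2\exp(-\|k_x-k_y\|^2/r^2)$. Since $1-e^{-u}\ge\frac12\min\{1,u\}$ for $u\ge0$,

$$\min\{r,\|k_x-k_y\|\}\le\|\psi(x)-\psi(y)\|\le\sqrt2\,r .$$

So $\Phi(x)=\sqrt2\,(G_x,\psi(x))$ has defect at most $\sqrt6\,r$, and $|f(x)-f(y)|\le\|\Phi(x)-\Phi(y)\|$. The map $\Phi(x)\mapsto f(x)$ is therefore well defined and 1-Lipschitz. Its McShane extension to the whole space is an exact head.

### Proof of Theorem 3: lower bounds

For (a), let $n=\min\{d,\lfloor\epsilon^{-2}\rfloor\}$. Take the linear kernel on the unit ball of $\mathbb R^n$, with $x\sim y$ when $\|x-y\|_\infty\le\epsilon$. Each coordinate is a task. Evaluating its head at $\pm e_i$ gives $\|Ae_i\|\ge1-\eta\ge\frac12$. Every sign vector $\sigma$ has $\epsilon\sigma\in\mathcal X$ and $\epsilon\sigma\sim0$, so

$$\delta^2\ge\mathbb E\|A(\epsilon\sigma)\|^2=\epsilon^2\sum_i\|Ae_i\|^2\ge\tfrac18\min\{1,\epsilon^2d\}.$$

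For (b) and (c), let $u\le1$ be the claimed value. We apply Lemma 4 in two cases.

*Case $u^2\le2\epsilon$.* Take $B=1$ and $T=\min\{d,\lfloor1/\epsilon\rfloor\}$, so that $m\le3/(\epsilon T)$. The Lipschitz bound applies to both kinds of head and gives

$$\delta\ge\frac1{2m\sqrt T}\ge\frac{\epsilon\sqrt T}6\ge\frac16\min\{\epsilon\sqrt d,\sqrt{\epsilon/2}\}\ge\frac u{12}.$$

*Case $u^2>2\epsilon$.* Take $T=\lfloor u^{-2}\rfloor$ and $B=\lfloor u^2/(2\epsilon)\rfloor^2$. Then

$$BT\le\frac{u^2}{4\epsilon^2}\le d,\qquad \eta\sqrt B\le\frac{\eta u^2}{2\epsilon}\le\frac12,\qquad \epsilon T\sqrt B\ge\frac18 .$$

In particular $m\le16$. For (b), we get $\delta\ge1/(16\sqrt T)\ge u/16$. For (c), the inequality $u^3\le\epsilon$ gives $B\le u^{-2}$. Hence $B+T\le2u^{-2}$ and $\delta\ge u/32$. ∎

## B. Proofs for a Fixed Instance

A normed space $X$ has *Markov type $q$ with constant $M$* if

$$\mathbb E\|g(Z_t)-g(Z_0)\|_X^q\le M^q\,t\,\mathbb E\|g(Z_1)-g(Z_0)\|_X^q$$

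for every finite stationary reversible chain, every map $g$ into $X$, and every $t$. We use three known facts.

1. Every normed space has Markov type 1 with constant 1, by the triangle inequality.
2. For $1\le p\le2$, $L_p$ has Markov type $p$ with constant 1 (Ball, 1992).
3. For $2\le p<\infty$, $L_p$ has Markov type 2 with constant $O(\sqrt p)$ (Naor et al., 2006).

### Proof of Theorem 5

For (b), the heads give $N(x,y)\le2\eta+\|\Phi(x)-\Phi(y)\|$. For a walk of length at most $L$, Markov type 2 of Hilbert space gives $\mathbb E\|\Phi(Z_t)-\Phi(Z_0)\|^2\le L\delta^2$. Jensen's inequality proves the claim.

For (a), we first work on a finite set $Y\subseteq\mathcal X$.

**Step 1: dualization.** For a stochastic matrix $\mu$ on $Y$, let $\Phi_\mu(x)=\sum_y\mu(x,y)k_y$. Every task satisfies

$$|f(x)-\langle f,\Phi_\mu(x)\rangle|\le\sum_y\mu(x,y)N(x,y).$$

It therefore suffices to find one $\mu$ at which all the convex functions

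$$a_x(\mu)=\sum_y\mu(x,y)N(x,y)-2v(L),\qquad b_{xy}(\mu)=\|\Phi_\mu(x)-\Phi_\mu(y)\|^2-\frac2L$$

are nonpositive. Here $b_{xy}$ is indexed by ordered pairs of distinct related points of $Y$. If there are no such pairs, $\mu=I$ works.

Otherwise, by the minimax theorem, it suffices that each convex combination of these functions be nonpositive at some $\mu$. So fix a probability distribution $\pi$ on $Y$ and a probability distribution $\omega$ on the pairs. Since $b_{xy}=b_{yx}$, we may take $\omega$ symmetric. We will find $\mu$ with both $\sum\pi(x)a_x(\mu)\le0$ and $\sum\omega(x,y)b_{xy}(\mu)\le0$.

**Step 2: the chain.** Let $\bar\omega$ be the marginal of $\omega$, and let $\nu=(\pi+\bar\omega)/2$. Define a stochastic matrix $P$ by

$$P(x,y)=\frac{\omega(x,y)}{4\nu(x)}\qquad(y\ne x),$$

with $0/0=0$ and the remaining mass on the diagonal. Then $P(x,x)\ge\frac12$ and $P$ is reversible with respect to $\nu$. So its spectrum on $L_2(\nu)$ lies in $[0,1]$.

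The stationary chain moves only between related points, and it moves with probability $\frac14$. With $t=\lfloor4L\rfloor$, it is a walk of length at most $L$. Take $\mu=P^t$. Since $\pi\le2\nu$,

$$\sum_{x,y}\pi(x)\mu(x,y)N(x,y)\le2\,\mathbb E\,N(Z_0,Z_t)\le2v(L).$$

The function $\kappa:x\mapsto k_x$ has norm at most one in $L_2(\nu;\mathcal H)$, and $\Phi_\mu=P^t\kappa$. Therefore

$$\sum_{x,y}\omega(x,y)\|\Phi_\mu(x)-\Phi_\mu(y)\|^2=8\,\langle\kappa,(I-P)P^{2t}\kappa\rangle\le8\max_{0\le a\le1}(1-a)a^{2t}\le\frac8{2t+1}\le\frac2L .$$

This proves (a) on $Y$, with heads $w=f$.

**Step 3: infinite domains.** Let $K$ be the closed convex hull of $\{k_y:y\in\mathcal X\}$ with the weak topology. Then $K^{\mathcal X}$ is compact. The constraints $|f(x)-\langle f,\Phi(x)\rangle|\le2v(L)$ for $f\in\mathcal F_\epsilon$, and $\|\Phi(x)-\Phi(y)\|\le\sqrt{2/L}$ for $x\sim y$, define closed subsets of it. By Steps 1 and 2, any finitely many of them can be met together. By compactness, all of them can. ∎

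## C. Proofs for the Applications

### Proof of Theorem 7

On the sphere, $k(x,y)=e^{-1}e^{\langle x,y\rangle}$. Put $f_i(x)=e^{-1/2}x_i$. The kernel $k(x,y)-f_i(x)f_i(y)$ is positive semi-definite, so $f_i\in\mathcal H$ and $\|f_i\|\le1$. Hence each $f_i$ is a task.

Let $a=n^{-1/2}$ and $U(\sigma)=\Phi(a\sigma)$ for $\sigma\in\{\pm1\}^n$. Since $2a\le\epsilon$, any two points $a\sigma$ are related. For independent uniform $\sigma$ and $\sigma'$,

$$\sum_i\|U_{\{i\}}\|^2\le\tfrac12\,\mathbb E\|U(\sigma)-U(\sigma')\|^2\le\delta^2/2 .$$

Fix $i$ with $\|U_{\{i\}}\|\le a\delta/\sqrt2$, and let $w$ be the head of $f_i$. Define great circles and an average along them by

$$\gamma_\sigma(\theta)=\sin\theta\;e_i+\frac{\cos\theta}{\sqrt{n-1}}\sum_{j\ne i}\sigma_je_j,\qquad h(\theta)=\mathbb E_\sigma\langle w,Ak_{\gamma_\sigma(\theta)}\rangle .$$

Along each circle the kernel equals $e^{\cos(\theta-\theta')-1}$. The fourth derivative of $e^{\cos u-1}$ at zero is $4$, so $\|\partial_\theta^2k_{\gamma_\sigma(\theta)}\|=2$. Thus $|h''|\le2\|A\|$.

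Let $\theta_0=\arcsin a\ge a$. Then $h(\theta_0)-h(-\theta_0)=2\langle w,U_{\{i\}}\rangle\le\sqrt2\,a\delta$. By the mean value theorem, $h'(\theta_1)\le\delta/\sqrt2$ for some $|\theta_1|\le\theta_0$. Since $n\ge4$, we have $\cos\theta_1\ge\sqrt3/2$.

The function $g(\theta)=e^{-1/2}\sin\theta-h(\theta)$ therefore satisfies

$$\|g\|_\infty\le\eta,\qquad\|g''\|_\infty\le2\|A\|+1,\qquad g'(\theta_1)\ge\tfrac12-\delta/\sqrt2 .$$

Landau's inequality on $\mathbb R$, $\|g'\|_\infty^2\le2\|g\|_\infty\|g''\|_\infty$, completes the proof. ∎

### Proof of Theorem 8: upper bounds

Subdividing the segment from $x$ to $y$ gives $N(x,y)\le\epsilon(1+\|x-y\|_p)$. If $\ell_p^n$ has Markov type $q$ with constant $M$, it follows that $v(L)\le\epsilon(1+ML^{1/q})$. Apply Theorem 5(a) with $L=(4Ms)^{-q}$. The error is at most $2\epsilon+\eta/2\le\eta$, and

$$\delta\le\sqrt2\,(4Ms)^{q/2}.$$

For $p\le2$, use $(q,M)=(p,1)$ and $(q,M)=(2,n^{1/p-1/2})$. The second pair follows by comparison with the Euclidean norm.

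For $p\ge2$, use $(q,M)=(1,1)$, and also $q=2$ with $M=O(\sqrt{\min\{p,p_0\}})$, where $p_0=\max\{2,\log_2(2n)\}$. The latter holds by fact 3, because $\|x\|_p\le\|x\|_{p_0}\le2\|x\|_p$ whenever $p\ge p_0$.

### Proof of Theorem 8: lower bounds

We first show the following. For $1\le p\le2$ and an integer $1\le T\le s^{-p}$, some kernel on $\ell_p^T$ forces

$$\delta\ge s\,T^{1/p-1/2}/48. \tag{6}$$

**Step 1: the kernel.** Put $a=16/(sT^{1/p})\ge16$ and $B=\lfloor1/(2\eta)\rfloor^2$, so that $\frac14\le\eta\sqrt B\le\frac12$. For centers $z_1,\dots,z_B\in\mathbb R^T$, let

$$\beta_b(x)=\Big(1-\frac s{16}\operatorname{dist}_p\big(x,\ z_b+[-a,a]^T\big)\Big)_+ .$$

Choose the centers so far apart that these functions have disjoint supports. Let $c$ clip a real number to $[-1,1]$, and define

$$\phi(x)_{b,i}=T^{-1/2}\beta_b(x)\,c\big((x-z_b)_i/a\big),\qquad k(x,y)=\langle\phi(x),\phi(y)\rangle .$$

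Then $k(x,x)\le1$.

**Step 2: the tasks.** For $\tau\in\{\pm1\}^{B\times T}$, the function

$$f_\tau(x)=\frac{\langle\tau,\phi(x)\rangle}{\sqrt{BT}}=\frac1{\sqrt B}\sum_b\beta_b(x)\cdot\frac1T\sum_i\tau_{b,i}\,c\big((x-z_b)_i/a\big)$$

has norm at most one. By Hölder's inequality, the inner average is Lipschitz in $\ell_p$ with constant $T^{-1/p}/a=s/16$. The same constant holds for $\beta_b$, and both factors are bounded by one. For any pair of inputs, at most two indices $b$ contribute. Hence $R(f_\tau)\le s/(4\sqrt B)\le\epsilon$, and $f_\tau$ is a task.

**Step 3: the defect.** Put $V_b=\frac12\big(\Phi(z_b+a\tau_b)-\Phi(z_b-a\tau_b)\big)$. Since $f_\tau(z_b\pm a\tau_b)=\pm B^{-1/2}$, the head $w_\tau$ satisfies

$$\langle w_\tau,V_b\rangle\ge B^{-1/2}-\eta\ge\tfrac12B^{-1/2}\qquad\text{for every }b.$$

So $\|\sum_bV_b\|\ge\sqrt B/2$. For uniform $\tau$, the vectors $V_b$ are independent and centered. Hence $\mathbb E\|V_b\|^2\ge\frac14$ for some $b$.

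Enflo's inequality states that a Hilbert-valued function $U$ on $\{\pm1\}^T$ satisfies

$$\mathbb E\|U(\sigma)-U(-\sigma)\|^2\le\sum_{i=1}^T\mathbb E\|U(\sigma)-U(\sigma-2\sigma_ie_i)\|^2 .$$

Apply it to $U(\sigma)=\Phi(z_b+a\sigma)$. Each edge of this cube splits into $\lceil2a\rceil\le3a$ permitted perturbations. Thus $1\le T(3a\delta)^2$, which is (6).

**Step 4: the choice of $T$.** For $p\le2$, use (6) on a coordinate subspace of dimension $T=\min\{n,\lfloor s^{-p}\rfloor\}$. This gives the claimed order.

For $p\ge2$, let $T=\lfloor\min\{1/s,\ p,\ \log_2(2n)\}\rfloor$. Define $J:\mathbb R^T\to\mathbb R^{2^{T-1}}\subseteq\mathbb R^n$ by $Ju=(\langle\sigma,u\rangle)_\sigma$, where $\sigma$ ranges over sign vectors with $\sigma_1=1$. Since $T\le p$,

$$\|u\|_1=\|Ju\|_\infty\le\|Ju\|_p\le2\|u\|_1 .$$

Transport the kernel built for $\ell_1^T$ to $\mathcal X=J\mathbb R^T$. By the lower bound on $\|Ju\|_p$, its tasks remain tasks. By the upper bound, each permitted $\ell_1$ perturbation splits into two permitted $\ell_p$ perturbations. So (6) with $p=1$ gives $\delta\ge s\sqrt T/96$, which is the claimed order. ∎
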